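# The exact price of whole sequence convergence without the Kurdyka-Łojasiewicz property for Schatten p-quasi-norm regularized and smooth nonconvex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of the whole iterative sequence of a nonconvex optimization algorithm is usually proved under the Kurdyka-Łojasiewicz (KŁ) property. We determine what can be guaranteed without it, for all algorithms at once. First, consider a nonnegative convex loss with Lipschitz gradient plus a Schatten p-quasi-norm penalty ($0<p<1$) on $m\times n$ matrices, $3\le m\le n$. We prove that a first-order method whose iterates always converge can guarantee a fixed point residual $O(r_k)$ within $k$ oracle calls if and only if $\liminf_k k^{4/((m-1)(m+2))}r_k>0$. Hence every method with the usual rate $O(k^{-1/2})$, deterministic or randomized, fails to converge on some instance. Secondly, for coercive smooth functions on $\mathbb R^d$ with Lipschitz gradient and a known bound on the initial level set, we show that the usual rate is compatible with convergence exactly when $d\le5$. With a bounded derivative of order $s\ge2$, an oracle of order $s$ and $d\ge2s+1$, the exact exponent is $s/(d-1)$. The optimal rates are attained by a fixed point algorithm with boundary search. Only oracle calls are counted.

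**Keywords.** Schatten p-quasi-norm, whole sequence convergence, Kurdyka-Łojasiewicz property, global stationary point, oracle complexity

**AMS subject classification.** 90C26, 90C60, 65K05

## 1 Introduction

A standard nonconvex model for low-rank matrix recovery is

$$\min_{X\in\mathbb R^{m\times n}}\ \theta(X)+\lambda\|X\|_p^p,\qquad \|X\|_p^p:=\sum_i\sigma_i(X)^p, \tag{1.1}$$

where $0<p<1$, $\lambda>0$, and $\theta\ge0$ is convex with $L$-Lipschitz gradient. After transposition we may assume $m\le n$. Peng, Xiu and Yu [12] showed that every global minimizer satisfies

$$X\in H_{\lambda\mu}(X-\mu\nabla\theta(X)),\qquad 0<\mu<1/L, \tag{1.2}$$

where $H_{\lambda\mu}$ is the proximal mapping of $\lambda\mu\|\cdot\|_p^p$. Solutions of (1.2) are called global stationary points [17].

Early algorithms for (1.1) came with subsequential convergence guarantees [9, 10, 12]. Convergence of the whole sequence was studied later [13, 16, 17]. In particular, Zhang and Peng [17] analyzed a fixed point algorithm with extrapolation (FPe). Its steps are square summable for every $\theta$ as above, so its smallest residual in (1.2) after $k$ steps is $O(k^{-1/2})$. Their proof that the iterates converge needs one more hypothesis, the KŁ property. The same pattern runs through nonconvex optimization [1, 3, 5].

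Some hypothesis is known to be needed for particular methods. Gradient trajectories of smooth functions can spiral forever [1, 11], and several classical methods fail to converge even on smooth convex problems [4]. These examples leave open whether a better algorithm could keep the usual rate and always converge. It might use extrapolation, restarts, averaging, randomization or higher derivatives. The complexity bounds for stationary points [6, 7, 8, 15] do not decide this, because they concern one accuracy at a time.

The purpose of this paper is to answer this question. Our contributions are the following.

(i) We give a deterministic first-order algorithm for (1.1) whose whole sequence converges to a global stationary point without the KŁ property. For $m\ge3$ its residual after $k$ oracle calls is
$$O\big(k^{-4/((m-1)(m+2))}\big),$$
and for $m\le 2$ it is $O(k^{-1/2})$ (Theorem 3.4). The exponent does not depend on $n$.

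(ii) For $m\ge3$, we prove that no method whose iterates always converge can guarantee a better rate, even with randomization and even if $\theta$ is strongly convex (Theorems 4.4 and 4.5). So the KŁ assumption cannot simply be dropped for FPe or for any other method with its rate. This happens already for $3\times3$ matrices.

(iii) We obtain the same dichotomy for coercive $C^s$ functions on $\mathbb R^d$ with Lipschitz gradient, bounded $s$-th derivative and a known bound on the initial level set. With an oracle of order $s$ and $d\ge2s+1$, the exact exponent is $s/(d-1)$ (Theorem 4.5). Thus, at any fixed finite smoothness, guaranteed convergence rules out every polynomial rate with a dimension-independent exponent.

Several ideas come from earlier work. Searching separating hyperplanes to trap a stationary point goes back to Vavasis [15] and Bubeck and Mikulincer [6]. The count $\varepsilon^{-(d-1)/2}$ for one accuracy $\varepsilon$ is due to Hollender and Zampetakis [8]. Following the first surviving branch of a tree is a classical device of computability theory. Our reduction of (1.1) to $m(m+1)/2$ variables uses the reweighting identity behind [9]. Hidden paths that can only be explored sequentially appear in [2, 7]. We combine these ideas across infinitely many accuracies on a single instance.

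Section 2 fixes the model. Section 3 presents the algorithm and its convergence analysis. Section 4 proves the lower bounds and the dichotomy, and Section 5 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The norm $\|h\|_{C^s}$ is the supremum of the operator norms of the derivatives of $h$ of orders $0,\dots,s$. The letter $K$ denotes constants that may change from line to line.

We minimize $f=\theta+g$, where $g$ is known, $\theta\ge0$ is accessed through an oracle, and $\nabla\theta$ is $L$-Lipschitz. There are two settings. Each comes with a starting point $x^0$, a map $\pi$ into $\mathbb R^d$, and a closed cube $B_0\supset\pi(\{f\le f(x^0)\})$.

- **Setting S** is problem (1.1), with $g=\lambda\|\cdot\|_p^p$ and $\theta$ convex. The oracle returns $\theta$ and $\nabla\theta$. We put $s=2$, $d=m(m+1)/2$, $x^0=0$ and $\pi(X)=XX^\top$, identifying symmetric $m\times m$ matrices isometrically with $\mathbb R^d$. Since $f(X)\le f(0)$ implies $\|X\|\le(\theta(0)/\lambda)^{1/p}$, one call determines a cube $B_0$.
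- **Setting G$_s$**, for an integer $s\ge2$, is posed on $\mathbb R^d$ with $\pi$ the identity. Here $g\ge0$ is continuous, $f$ is coercive, and $\theta\in C^s$ satisfies $\|D^s\theta\|\le L_s$ but need not be convex. The oracle returns the derivatives of $\theta$ of orders $0,\dots,s$. The data $L_s$, $x^0$ and $B_0$ are given.

Fix $0<\mu<1/L$, and define

$$Q(y,z):=\theta(z)+\langle\nabla\theta(z),y-z\rangle+\frac1{2\mu}\|y-z\|^2+g(y),$$

$$\mathcal T(z):=\operatorname{Arg\,min}_yQ(y,z),\qquad R(z):=\mu^{-1}\operatorname{dist}(z,\mathcal T(z)).$$

We call $x$ a global stationary point if $x\in\mathcal T(x)$. In Setting S this is (1.2). If $g=0$, the residual $R$ equals $\|\nabla f\|$. Let $T$ be a Borel selection of $\mathcal T$, and let $\varphi(z):=Q(Tz,z)$ be the forward-backward envelope [14]. One call at $z$ yields $Tz$ and $\varphi(z)$.

**Definition 2.1** *At step $k$, a method chooses a point, calls the oracle there, and then reports an iterate $x^k$. Both choices are Borel functions of the answers received so far and of a random seed independent of the instance.*

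**Definition 2.2** *A positive sequence $\{r_k\}$ is compatible with convergence in a setting if some method has the following property. On every instance, almost surely, $\{x^k\}$ converges and*
$$\min_{1\le i\le k}R(x^i)=O(r_k).$$
*The implied constant may depend on the instance and on the seed.*

**Lemma 2.3** *Let $c:=(1/\mu-L)/2$ and $C:=(1/\mu+L)/2$. For all $y,z$,*

$$f(Tz)+c\|Tz-z\|^2\le\varphi(z)\le f(y)+C\|y-z\|^2. \tag{2.1}$$

*In particular, $0\le\varphi\le f$, the sublevel sets of $\varphi$ are bounded, and*

$$c\|Tz-z\|^2\le\varphi(z)-\varphi(Tz). \tag{2.2}$$

*If $z_j\to x$ and $Tz_j-z_j\to0$, then $x\in\mathcal T(x)$ and $f(x)\le\liminf_j\varphi(z_j)$.*

**Proof** We have $|\theta(y)-\theta(z)-\langle\nabla\theta(z),y-z\rangle|\le\frac L2\|y-z\|^2$. Together with $Q(Tz,z)\le Q(y,z)$, this gives (2.1), and its consequences follow because $f$ is nonnegative and coercive. For the last statement, pass to the limit in $Q(Tz_j,z_j)\le Q(y,z_j)$ and in $f(Tz_j)\le\varphi(z_j)$. □

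The following facts on p-thresholding are standard; compare [12].

**Lemma 2.4** *Let $Y\in H_{\lambda\mu}(G)$. Then the following statements hold.*

*(i) $\|Y-G\|\le K_1:=(2\lambda\mu m)^{1/(2-p)}$.*

*(ii) Every nonzero singular value of $Y$ is at least $\tau:=(\lambda\mu p(1-p))^{1/(2-p)}$.*

*(iii) $Y=\psi(YY^\top)G$, where $\psi(x):=x^{1-p/2}/(x^{1-p/2}+\lambda\mu p)$.*

**Proof** (i) Comparing $Y$ with $G$ in the proximal problem gives
$$\frac1{2\mu}\|Y-G\|^2\le\lambda\sum_i|\sigma_i(G)-\sigma_i(Y)|^p\le\lambda m\|Y-G\|^p.$$

(ii) Vary one nonzero singular value $\sigma$ of $Y$. The second-order condition is $1/\mu\ge\lambda p(1-p)\sigma^{p-2}$.

(iii) The case $Y=0$ is clear. Otherwise write $Y=UY_0$, where $U$ has orthonormal columns and $Y_0$ has full row rank. The first-order condition in $Y_0$ is
$$\big(I+\lambda\mu p(Y_0Y_0^\top)^{p/2-1}\big)Y_0=U^\top G.$$
Since $\psi(0)=0$, this is (iii). □

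## 3 Fixed point algorithm with boundary search and its convergence analysis

This section treats both settings together. Put
$$\mathcal X:=\{x:\ x\in\mathcal T(x),\ f(x)\le f(x^0)\}.$$
Halving all sides of a cube produces $2^d$ closed cubes, its *children*, which we list in a fixed order. The cubes of *level* $i$ are obtained from $B_0$ by $i$ halvings. We write $\partial B$ for the boundary of a cube $B$.

### 3.1 Boundary search

**Lemma 3.1** *The map $\pi$ is injective on $\mathcal X$. Moreover, let $B$ be a cube of level $i$ and let $0<\delta\le1$. With at most*

$$K\Big(\log(2/\delta)+\big(2^{-i}\delta^{-1/s}\big)^{d-1}\Big) \tag{3.1}$$

*oracle calls, one can either certify that $\pi(\mathcal X)\cap\partial B=\varnothing$, or find a point $z_B$ such that*

$$\operatorname{dist}(\pi(z_B),\partial B)\le\sqrt\delta,\qquad \varphi(z_B)\le f(x)+\delta\ \text{ for all }x\in\mathcal X\cap\pi^{-1}(\partial B). \tag{3.2}$$

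*Here $K$ does not depend on $B$ or $\delta$.*

**Proof** *Setting G$_s$.* Take an $h$-net of $\partial B$ with $O((1+2^{-i}/h)^{d-1})$ points.

If $s=2$, choose $Ch^2=\delta$ and let $z_B$ minimize $\varphi$ over the net. Then (3.2) follows from (2.1).

If $s>2$, choose $L_sh^s=\delta/4$. The Taylor polynomial of degree $s-1$ at the nearest net point approximates $\theta$ on $\partial B$ within $\delta/4$. Let $z_B\in\partial B$ minimize this approximation plus $g$ within $\delta/2$. Then $\varphi(z_B)\le f(z_B)\le\min_{\partial B}f+\delta$.

*Setting S.* Let $\Lambda:=\max\{\tau,(\theta(0)/\lambda)^{1/p}\}$. Let $\tilde\psi$ be the continuous function that vanishes on $(-\infty,0]$, is linear on $[0,\tau^2]$, equals $\psi$ on $[\tau^2,\Lambda^2]$, and is constant afterwards. It is Lipschitz, and $0\le\tilde\psi\le\varrho:=\psi(\Lambda^2)<1$. For symmetric $S$, define
$$\Psi_S(X):=\tilde\psi(S)\,(X-\mu\nabla\theta(X)).$$

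Since $\theta$ is convex and $\mu<1/L$, the map $X\mapsto X-\mu\nabla\theta(X)$ is nonexpansive. So $\Psi_S$ is a $\varrho$-contraction. By Lemma 2.4 (ii) and (iii), each $Y\in\mathcal X$ is the fixed point of $\Psi_{\pi(Y)}$. This proves injectivity.

Let $S$ and $S'$ have orthonormal eigenvectors $u_a$, $u'_b$ and eigenvalues $e_a$, $e'_b$. Then
$$\|\tilde\psi(S)-\tilde\psi(S')\|^2=\sum_{a,b}(\tilde\psi(e_a)-\tilde\psi(e'_b))^2\langle u_a,u'_b\rangle^2\le K\|S-S'\|^2.$$
Also $\|Y-\mu\nabla\theta(Y)\|\le\Lambda+K_1$ for $Y\in\mathcal X$, by Lemma 2.4 (i). Hence $\|\Psi_S(X)-Y\|\le\varrho\|X-Y\|+K\|S-\pi(Y)\|$. Fix $\nu$ with $\varrho^\nu\le1/4$. The $\nu$-th iterate satisfies

$$\|\Psi_S^\nu(X)-Y\|\le\tfrac14\|X-Y\|+K\|S-\pi(Y)\|,\qquad Y\in\mathcal X. \tag{3.3}$$

We assign a matrix $X_D$ to each cube $D$ that meets $\partial B$, level by level. Put $X_{B_0}:=0$. If $D$ has center $S$ and parent $D'$, put $X_D:=\Psi_S^\nu(X_{D'})$. By (3.3) and induction, there is a constant $K_2$ such that
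$$\|X_D-Y\|\le K_22^{-l}$$
whenever $D$ has level $l$, $Y\in\mathcal X$ and $\pi(Y)\in D\cap\partial B$.

Stop at the first level $l$ for which $e:=K_22^{-l}$ satisfies $Ce^2\le\delta$ and $e(2\Lambda+e)\le\sqrt\delta$. Keep the matrices $X_D$ of that level with $\operatorname{dist}(\pi(X_D),\partial B)\le\sqrt\delta$. Every $Y\in\mathcal X\cap\pi^{-1}(\partial B)$ is within $e$ of a kept matrix. If none is kept, we have the certificate. Otherwise let $z_B$ be a kept matrix with the least $\varphi$, and (3.2) follows from (2.1).

At most $K(1+2^{j-i})^{d-1}$ cubes of level $j$ meet $\partial B$, and $2^l=O(\delta^{-1/2})$. Summing over $j\le l$ gives (3.1). □

For $s=2$ this proof uses only values, gradients and the Lipschitz continuity of $\nabla\theta$. The same is true of the rest of this section.

### 3.2 Scheme of the algorithm

The algorithm keeps a record $(v,y)$. To *visit* $z$ means to compute $Tz$ and $\varphi(z)$, and to set $(v,y):=(\varphi(z),Tz)$ if $\varphi(z)<v$.

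A cube is *marked* once it is certified that no $x\in\mathcal X$ with $f(x)\le v$ is mapped to its boundary. Marks are never removed. In each round, the algorithm follows the first unmarked cubes and restarts the fixed point iteration from there.

**Algorithm 1** Fixed point algorithm with boundary search

**Initialize:** Set $(v,y):=(f(x^0),x^0)$. No cube is marked. For rounds $t=1,2,\dots$, put $\varepsilon:=2^{-t}$ and $\delta_i:=2^{-i}\varepsilon$, and perform Steps 1–4.

**Step 1.** Set $z:=y$, $a:=\pi(y)$ and $B:=B_0$. Visit $z$.

**Step 2.** For $i=1,\dots,t$, do the following.

- (a) Apply Lemma 3.1 with $\delta=\delta_i$ to each unmarked child $D$ of $B$. Mark $D$ if a certificate is returned, and otherwise visit $z_D$.
- (b) After these visits, mark each such $D$ with $\varphi(z_D)-\delta_i>v$.
- (c) If $B$ has an unmarked child, replace $B$ by the first one, set $z:=z_B$, and let $a$ be a point of $\partial B$ nearest to $\pi(z)$. Otherwise mark $B$ and replace it by its first child containing $a$.

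**Step 3.** Visit $z$. While $\|Tz-z\|>\varepsilon$, set $z:=Tz$ and visit $z$.

**Step 4.** Using the current $v$, repeat test (b) for every $z_D$ found in this round, with the tolerance of its level.

**Output of round $t$:** $\hat x^t:=z$.

After $k$ oracle calls, the algorithm reports as $x^k$ the output of the last completed round, or $x^0$ if there is none.

### 3.3 Global whole sequence convergence and convergence rate of Algorithm 1

Let $(v_t,y^t)$ be the record at the start of round $t$. Put $\gamma:=\max\{2,(d-1)/s\}$.

**Lemma 3.2** *The following statements hold.*

*(i) At all times $f(y)\le v\le f(x^0)$. During Step 2, $a\in B$ and $\|\pi(z)-a\|\le\sqrt\varepsilon$.*

*(ii) Every point visited in Step 3 of round $t$ satisfies $\varphi(z)\le v_t+2^{-t}$. Round $t$ ends after $O(2^{\gamma t})$ oracle calls.*

*(iii) Let $v_\infty:=\lim_tv_t$. Every visited point satisfies $\varphi(z)\ge v_\infty$. If $B$ is ever marked, then no $x\in\mathcal X$ satisfies both $\pi(x)\in\partial B$ and $f(x)\le v_\infty$.*

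**Proof** (i) The first statement follows from (2.1), and it gives $\pi(y)\in B_0$. The second follows from rule (c) and (3.2).

(ii) Step 3 starts from $y^t$ or from a point that passed test (b). In both cases $\varphi\le v_t+\varepsilon$ there. By (2.2), each step lowers $\varphi$ by at least $c\varepsilon^2$, so Step 3 uses $O(\varepsilon^{-2})$ calls. By (3.1), Step 2 uses
$$O\Big(t^2+\varepsilon^{-(d-1)/s}\sum_{i=1}^t2^{-i(1-1/s)(d-1)}\Big)=O\big(t^2+\varepsilon^{-(d-1)/s}\big)$$
calls.

(iii) The first statement holds by the definition of a visit. For marks placed by a certificate or by test (b), the second follows from Lemma 3.1. For marks placed by rule (c), it follows because the boundaries of the children cover $\partial B$. □

Call a cube *permanent* if it is never marked. Let $B_i^t$ be the cube of level $i$ selected in round $t$.

**Lemma 3.3** *For each $i\ge1$, the cube $B_i^t$ equals a fixed cube $B_i$ for all large $t$. If $B_i$ is permanent, then so is $B_{i+1}$. If $B_i$ is not permanent, then $\operatorname{dist}(\pi(\hat x^t),B_i)\to0$.*

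**Proof** We use induction on $i$. Each level has finitely many cubes, so for large $t$ the marks on levels $0,\dots,i$ no longer change.

If $B_{i-1}$ has a permanent child, then $B_i^t$ is eventually its first permanent child. If it has none, rule (c) marks $B_{i-1}$. Thus a permanent cube of the chain is always followed by a permanent one.

It remains to treat the case where $B_{i-1}$ has no permanent child. By the preceding remark, none of $B_0,\dots,B_{i-1}$ has one. So in late rounds no search is made on levels $1,\dots,i$, and $B':=B_i^t$ is the first child of $B_{i-1}$ containing $\pi(y^t)$. Let $\Sigma$ be the union of the boundaries of the children of $B_{i-1}$.

Call $z$ a *slow point* of round $t$ if it is visited in that round, $\varphi(z)\le v_t+2^{-t}$, and $Tz$ is visited in round $t$ or $t+1$. Slow points form a bounded set. By (2.2) and Lemma 3.2 (iii), they satisfy
$$c\|Tz-z\|^2\le v_t+2^{-t}-v_\infty\longrightarrow0.$$
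By Lemma 2.3, their accumulation points as $t\to\infty$ lie in $\mathcal X\cap\{f\le v_\infty\}$. The image of this set under $\pi$ misses $\Sigma$, by Lemma 3.2 (iii). Hence there is $\eta>0$ such that, in all late rounds, $\sqrt\varepsilon<\eta$ and every slow point satisfies
$$\operatorname{dist}(\pi(z),\Sigma)>\eta,\qquad\|\pi(Tz)-\pi(z)\|<\eta.$$
Since $\partial B'\subset\Sigma$, we obtain for every slow point

$$\operatorname{dist}(\pi(z),B')\le\sqrt\varepsilon\quad\Longrightarrow\quad\pi(Tz)\in\operatorname{int}B'. \tag{3.4}$$

All points visited in Steps 1 and 2 satisfy the left side of (3.4). All points of Step 3 except possibly the last are slow. Therefore every point visited in round $t$, including $\hat x^t$, satisfies the left side of (3.4).

If $y^{t+1}=y^t$, then $B_i^{t+1}=B'$. Otherwise $y^{t+1}=Tz$ for a point $z$ visited in round $t$ with $\varphi(z)<v_t$. This point is slow, because $y^{t+1}$ is visited in the next round. By (3.4), $\pi(y^{t+1})\in\operatorname{int}B'$, and again $B_i^{t+1}=B'$. So the selection stabilizes, and $\operatorname{dist}(\pi(\hat x^t),B_i)\le2^{-t/2}$ for large $t$. □

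**Theorem 3.4 (Global whole sequence convergence)** *In Setting S and in Setting G$_s$, the sequence $\{x^k\}$ of Algorithm 1 converges to a global stationary point, and*
$$R(x^k)=O\big(k^{-1/\gamma}\big),\qquad\gamma=\max\{2,(d-1)/s\}.$$

**Proof** If round $t$ is the last one completed after $k$ calls, then $k=O(2^{\gamma t})$ by Lemma 3.2 (ii), and $R(x^k)\le2^{-t}/\mu$. This gives the rate.

We claim that, with $K$ independent of $i$,

$$\limsup_{t\to\infty}\operatorname{dist}(\pi(\hat x^t),B_i)\le K2^{-i}\qquad\text{for all }i\ge1. \tag{3.5}$$

By Lemma 3.3, we may assume that $B_i$ is permanent. Consider a late round, and let $\bar z$ be the starting point of its Step 3. By Lemma 3.2 (i), $\operatorname{dist}(\pi(\bar z),B_i)\le\sqrt\varepsilon$.

Either $\bar z=z_{B_i}$, or $\bar z$ passed test (b) on a deeper level after $z_{B_i}$ was visited. In both cases $\varphi(\bar z)\le\varphi(z_{B_i})+\delta_i$. Since Step 4 does not mark $B_i$, we also have $\varphi(\hat x^t)\ge v_{t+1}\ge\varphi(z_{B_i})-\delta_i$. All steps in Step 3 are longer than $\varepsilon$, so summing (2.2) gives
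$$c\,\varepsilon\,\|\hat x^t-\bar z\|\le\varphi(\bar z)-\varphi(\hat x^t)\le2\delta_i=2^{1-i}\varepsilon.$$
As $\pi$ is Lipschitz on the bounded set $\{\varphi\le f(x^0)+1\}$, (3.5) follows.

The nested cubes $B_i$ shrink to one point, and by (3.5), $\pi(\hat x^t)$ converges to it. The sequence $\{\hat x^t\}$ is bounded, and its accumulation points lie in $\mathcal X$ by Lemma 2.3. Since $\pi$ is injective on $\mathcal X$, there is only one accumulation point. □

## 4 Lower bounds for all methods

We first treat smooth functions, and then transfer the result to problem (1.1).

**Theorem 4.1 (Fast methods oscillate)** *Let $d,s\ge2$, and let $\{r_k\}$ be a positive sequence with*

$$\liminf_{k\to\infty}k^{s/(d-1)}r_k=0. \tag{4.1}$$

*There are a constant $K_0$ and a random function $F:\mathbb R^d\to[0,\infty)$ for which the following statements hold.*

*(i) Every realization is of class $C^s$ and satisfies $\big\|F-\|\cdot\|^2\big\|_{C^s}\le K_0$. All its critical points are global minimizers.*

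*(ii) For every method using the derivatives of $F$ up to order $s$, almost surely the following holds. If*

$$\min_{1\le i\le k}\min\{1,\|\nabla F(x^i)\|\}=O(r_k), \tag{4.2}$$

*then the first coordinate of $x^k$ is infinitely often larger than $1$ and infinitely often smaller than $-1$.*

The graph of $F$ consists of nested trenches whose floors slope alternately to the left and to the right. Each trench starts at the low end of the previous one and runs back under it along a random path. At a suitable time, a method has not yet found the next trench on the high side, so it can report a small gradient only on the low side.

### 4.1 Construction of the random function

Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix $C^\infty$ functions with the following properties.

- $\kappa\ge0$ is even and convex, vanishes exactly on $[-4,4]$, and has $\kappa'(u)=2u$ for $u\ge5$.
- $\alpha$ is nondecreasing, vanishes on $(-\infty,-2]$, has $\alpha'\ge1$ on $[-1,5]$, and is constant on $[6,\infty)$.
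- $\beta:=2+\tanh$.
- $\chi:[0,\infty)\to[0,1]$ is nonincreasing, equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, is concave on $[0,\frac34]$, and has $\chi(\frac34)=\frac12$.

Concavity gives $1-\chi\le|\chi'|$ on $[0,\frac34]$. Choose $A\ge1$ with $\alpha\le A$ and $\alpha'\le A\beta'$.

Stage $j\ge1$ has deterministic parameters $k_j\in\mathbb N$ and $w_{j+1},\varepsilon_j,a_j,b_j\in(0,1]$, chosen below, and a random path $\zeta_j$. To define the path, put $t_l:=-3+l/(2k_j)$ and $\xi_0:=0$. Let $\xi_1,\dots,\xi_{2k_j}$ be independent and uniform in the centered ball of radius $\frac14$ in $\mathbb R^{d-1}$. On $[t_{l-1},t_l]$, set
$$\zeta_j(t):=\xi_l+\chi\big(2k_j(t-t_{l-1})\big)(\xi_{l-1}-\xi_l).$$
Put $\zeta_j:=0$ for $t\le-3$ and $\zeta_j:=\xi_{2k_j}$ for $t\ge-2$. This path is smooth. Paths of different stages are independent.

For stage $0$, put $\zeta_0=0$, $w_0=1$, $w_1=\frac18$, $\varepsilon_0=0$ and $a_0=b_0=1$.

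Define the axes, the distances to them and the cutoffs by
$$\gamma_0:=0,\qquad\gamma_{j+1}(u):=\gamma_j(u)+w_j\zeta_j((-1)^ju),$$
$$\rho_j(x):=\|y-\gamma_j(u)\|,\qquad\chi_0:=1,\qquad\chi_j:=\chi(\rho_j/w_j)\quad(j\ge1).$$
Whenever stage $j$ is discussed, we write $t:=(-1)^ju$. Define

$$h_j:=\varepsilon_j\alpha(t)+a_j\big(\beta(t)+b_j\rho_j^2\big),\qquad F:=\kappa(u)+\sum_{j\ge0}(\chi_j-\chi_{j+1})h_j. \tag{4.3}$$

For $j\ge1$ and all realizations of the paths, we require

$$w_{j+1}=\tfrac18w_j\big(2^{j+1}k_j\big)^{-1/(d-1)}, \tag{4.4}$$

$$A\varepsilon_j+4a_j\le\tfrac14a_{j-1},\qquad4b_j\|\zeta_j'(t)\|\le\beta'(t)\ \text{ for all }t, \tag{4.5}$$

$$\|(\chi_j-\chi_{j+1})h_j\|_{C^s}\le2^{-j}. \tag{4.6}$$

Since $w_{j+1}\le w_j/8$ and $\|\zeta_j\|\le\frac14$, the tubes are nested:

$$\rho_{j+1}\le w_{j+1}\quad\Longrightarrow\quad\rho_j<w_j/2. \tag{4.7}$$

So every term of (4.3) is nonnegative. From (4.5) we also get, for $j\ge1$,

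$$h_j\le\tfrac14a_{j-1}\ \text{ on }\{\rho_j\le w_j\},\qquad h_{j-1}\ge a_{j-1},\qquad\varepsilon_j\alpha'+a_j\beta'\le\tfrac14a_{j-1}\beta'. \tag{4.8}$$

**Lemma 4.2** *Assume (4.4)–(4.6). Then the following statements hold for every realization.*

*(i) For $j\ge0$, we have $\|\nabla F\|\ge m_j$ on $\{\rho_{j+1}\ge\frac34w_{j+1}\}$, where $m_j>0$ depends only on the parameters of stages $0,\dots,j$.*

*(ii) For $j\ge1$, we have $\|\nabla F\|\ge c_j\varepsilon_j$ on $\{\rho_{j+1}\ge w_{j+1},\ t\ge-1\}$, where $c_j>0$ depends only on the parameters of stages $0,\dots,j-1$.*

**Proof** We estimate the gradient on two kinds of regions.

*First region.* Let $P_j:=\{\rho_j\le\frac12w_j,\ \rho_{j+1}\ge\frac34w_{j+1}\}$, omitting the first condition if $j=0$. On $P_j$ we have $\chi_{j+1}\le\frac12$. By (4.7), $F$ agrees there, together with its gradient, with
$$\kappa+(1-\chi_{j+1})h_j+\chi_{j+1}h_{j+1}.$$

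Suppose $t\ge-3$. Let $D$ be the derivative in the direction $(-1)^j(1,\gamma_{j+1}'(u))$. Then $Dt=1$, $D\rho_{j+1}=0$ and $D(y-\gamma_j)=w_j\zeta_j'(t)$. By (4.5), (4.8) and the evenness of $\beta'$,
$$Dh_j\ge\tfrac12a_j\beta'(t),\qquad Dh_{j+1}\ge-\tfrac14a_j\beta'(t).$$
Hence $DF\ge\kappa'(t)+\frac18a_j\beta'(t)$, which has a positive infimum over $t\ge-3$. The length of the direction is bounded in terms of stages $0,\dots,j$.

Suppose $t\le-3$. Then $\gamma_j=\gamma_{j+1}$. Differentiate in $y$ radially away from this common axis. By (4.8), all three resulting terms are nonnegative, and the term containing the derivative of $h_j$ is at least $\frac34a_jb_jw_{j+1}$.

Thus $\|\nabla F\|$ has a positive lower bound on $P_j$ depending only on stages $0,\dots,j$.

*Second region.* For $j\ge1$, let $W_j:=\{\rho_j\le\frac34w_j,\ \rho_{j+1}\ge w_{j+1}\}$. There $\chi_j\ge\frac12$, and $F$ agrees, together with its gradient, with
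$$\kappa+(1-\chi_j)h_{j-1}+\chi_jh_j.$$
By (4.7), $\|\nabla_yh_{j-1}\|\le a_{j-1}$ on $W_j$. Where $\rho_j>0$, the radial derivative of $F$ away from $\gamma_j$ is therefore at least
$$-(1-\chi_j)a_{j-1}+a_jb_j\rho_j+\frac{|\chi'(\rho_j/w_j)|}{w_j}(h_{j-1}-h_j).$$
Using $|\chi'|\ge1-\chi$, $w_j\le\frac18$ and (4.8), we obtain

$$\|\nabla F\|\ge a_{j-1}(1-\chi_j)+a_jb_j\rho_j\qquad\text{on }W_j. \tag{4.9}$$

This is trivially true where $\rho_j=0$.

Let $D'$ be the derivative in the direction $(-1)^j(1,\gamma_j'(u))$, along which $\rho_j$ is constant. For $t\ge-1$,

$$D'F\ge\kappa'(t)+\tfrac12\varepsilon_j\alpha'(t)-(1-\chi_j)|D'h_{j-1}|\ge\tfrac12\varepsilon_j-(1-\chi_j)|D'h_{j-1}|. \tag{4.10}$$

Both the length of this direction and $|D'h_{j-1}|$ are bounded on $W_j$ in terms of stages $0,\dots,j-1$. By (4.9), $1-\chi_j\le\|\nabla F\|/a_{j-1}$. Substituting this in (4.10) proves the bound of (ii) on $W_j$.

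*Conclusion.* For (i), take the least $i\le j$ with $\rho_{i+1}(x)\ge\frac34w_{i+1}$. Then either $x\in P_i$, or $i\ge1$ and $\frac12w_i<\rho_i(x)<\frac34w_i$. In the second case $x\in W_i$ by (4.7), and (4.9) gives $\|\nabla F(x)\|\ge\frac12a_ib_iw_i$.

For (ii), a point of the stated set outside $W_j$ has $\rho_j>\frac34w_j$. There $\|\nabla F\|\ge m_{j-1}\ge m_{j-1}\varepsilon_j$. □

We now choose the parameters of stage $j$, given those of the earlier stages.

1. Where $\alpha(t)\neq0$, the difference $\gamma_{j+1}-\gamma_j$ is constant. Hence
$$\|(\chi_j-\chi_{j+1})\alpha(t)\|_{C^s}\le Kw_{j+1}^{-s},$$
with $K$ depending only on earlier stages, and in particular not on $k_j$. So there is $e_j>0$, depending only on earlier stages, such that $\varepsilon_j:=e_jw_{j+1}^s$ satisfies $A\varepsilon_j\le a_{j-1}/8$ and contributes at most $2^{-j-1}$ to (4.6).

2. By (4.4), $c_j\varepsilon_j$ is a fixed positive multiple of $k_j^{-s/(d-1)}$. By (4.1), we can choose $k_j\ge j$ with
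$$c_j\varepsilon_j\ge j\,r_{k_j},\qquad r_{k_j}\le1/j. \tag{4.11}$$

3. Choose $b_j$, and then $a_j$, small enough for (4.5) and (4.6).

### 4.2 Oscillation on smooth functions

**Lemma 4.3** *Fix a method and $j\ge1$. With probability at least $1-2^{-j}$, none of $x^1,\dots,x^{k_j}$ lies in $\{\rho_{j+1}\le w_{j+1},\ t\ge-1\}$.*

**Proof** Condition on the seed and on all paths except $\zeta_j$. Regard the reported iterates as additional queries whose answers are ignored. This gives $2k_j$ consecutive queries. Let $V:=\{\rho_{j+1}\le w_{j+1}\}$.

On the open complement of $V$, the function $F$ equals
$$F^j:=\kappa+\sum_{i<j}(\chi_i-\chi_{i+1})h_i+\chi_jh_j,$$
which does not depend on $\zeta_j$. On the open half-space $\{t<t_l\}$, the function $F$ depends on $\zeta_j$ only through $\xi_1,\dots,\xi_l$.

Consider an auxiliary run in which the $l$-th query $z_l$ is answered with $F$ if $t(z_l)<t_l$, and with $F^j$ otherwise. In this run, $z_l$ is a function of $\xi_1,\dots,\xi_{l-1}$. Call $l$ *bad* if $t(z_l)\ge t_l$ and $z_l\in V$.

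For $t\ge t_l$, the vector $\zeta_j(t)$ is a convex combination of at most two of $\xi_l,\dots,\xi_{2k_j}$. One of them has weight at least $\frac12$. Given all the others, the event $z_l\in V$ confines that vector to a ball of radius at most $2w_{j+1}/w_j$. So $l$ is bad with probability at most $(8w_{j+1}/w_j)^{d-1}$. By (4.4), some index is bad with probability at most $2^{-j}$.

If no index is bad, all auxiliary answers are true answers, so the two runs coincide. Since $t_l\le-2$, no query then lies in $V\cap\{t\ge-1\}$. □

**Proof of Theorem 4.1** (i) The function $\kappa+(1-\chi_1)h_0-\|x\|^2$ has finite $C^s$ norm. Together with (4.6), this gives the smoothness and the bound.

By Lemma 4.2 (i) and (4.7), a critical point satisfies $\chi_j=1$ for all $j$. The nonnegative sum in (4.3) vanishes there, and therefore so does its gradient. Thus $\kappa'(u)=0$, which gives $F=0$.

(ii) By the Borel-Cantelli lemma, almost surely the event of Lemma 4.3 occurs for all large $j$. Let $u^i$ be the first coordinate of $x^i$. By Lemma 4.2 (ii) and (4.11), for all large $j$ and all $i\le k_j$,

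$$\|\nabla F(x^i)\|<j\,r_{k_j}\quad\Longrightarrow\quad(-1)^ju^i<-1. \tag{4.12}$$

No iterate is a critical point, since it would satisfy the right side of (4.12) for both parities of $j$.

Suppose (4.2) holds. Since $r_{k_j}\to0$, there is $K$ such that for every large $j$ some $i_j\le k_j$ satisfies $\|\nabla F(x^{i_j})\|\le Kr_{k_j}$. These gradients tend to zero and no iterate is critical, so $i_j\to\infty$. By (4.12), $(-1)^ju^{i_j}<-1$ for all large $j$. □

### 4.3 Oscillation on problem (1.1)

Near a large multiple of the identity, the Schatten p-quasi-norm penalty is strongly concave in all symmetric directions. A convex loss can therefore carry a small copy of $F$. We must also make sure that no other global stationary point appears.

**Theorem 4.4** *Let $2\le m\le n$, $d=m(m+1)/2$ and $s\ge2$, and assume (4.1). For any given $p,\lambda,L,\mu$, there is a random strongly convex $C^s$ function $\theta\ge0$ with $L$-Lipschitz gradient such that the following holds. For every method for (1.1), even one using the derivatives of $\theta$ up to order $s$, the event*
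$$\{x^k\}\text{ converges}\quad\text{and}\quad\min_{1\le i\le k}R(x^i)=O(r_k)$$
*has probability zero.*

**Proof** *Construction.* Let $J:=(I_m,0)$. Let $P$ be the orthogonal projection onto $\{(S,0):S=S^\top\}$, which we identify with $\mathbb R^d$. The penalty $g$ is smooth near $J$, and $D^2g(J)[H,H]=-\lambda p(1-p)\|H\|^2$ when $PH=H$. So there are $a,a'>0$ such that, for $X$ near $J$ and all $H$,

$$-D^2g(X)[H,H]\ge a\|PH\|^2-a'\|H-PH\|^2. \tag{4.13}$$

Take $F$ from Theorem 4.1, and put $R_0:=K_0+1$. Let $\omega$ be a smooth function that vanishes on $[0,R_0]$, with $0\le\omega''\le L/4$ everywhere and $\omega''=L/4$ on $[R_0+\frac12,\infty)$. For $0<\eta\le\min\{1,L/8\}$, define
$$G(Z):=\eta F(PZ)+\tfrac L8\|Z-PZ\|^2+\omega(\|Z\|).$$
Since $\|\nabla F(x)-2x\|\le K_0$,
$$\langle\nabla G(Z),Z\rangle\ge\|Z\|\big(\eta(2\|Z\|-K_0)+\omega'(\|Z\|)\big).$$
Thus $\|\nabla G(Z)\|\ge\eta+\omega'(\|Z\|)$ for $\|Z\|\ge R_0$. For $\|Z\|\le R_0$, we have $P\nabla G(Z)=\eta\nabla F(PZ)$. Therefore

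$$\|\nabla G(Z)\|\ge\eta\min\{1,\|\nabla F(PZ)\|\}\qquad\text{for all }Z. \tag{4.14}$$

Moreover, there is $R_1\ge R_0+1$, independent of $\eta$, such that

$$\|\nabla G(Z)\|>2+K_1/\mu\qquad\text{if }\|Z\|\ge R_1. \tag{4.15}$$

Let $\sigma$ be large, put $Z:=X-\sigma J$, and let $\ell$ be the affine function tangent to $g$ at $\sigma J$. Set
$$\tilde g:=\ell+\chi\Big(\frac{\|Z\|}{2R_1}\Big)(g-\ell),\qquad\eta:=\frac{a\sigma^{p-2}}{2(K_0+2)},\qquad\theta(X):=G(Z)-\tilde g(X)+\text{const}.$$
The function $\tilde g$ is smooth and equals $g$ for $\|Z\|\le R_1$. As $g$ is homogeneous of degree $p$, we have $\nabla\tilde g=O(\sigma^{p-1})$ and $D^2\tilde g=O(\sigma^{p-2})$, uniformly in $X$.

*Convexity.* For $\|Z\|\le R_1$, homogeneity and (4.13) give
$$D^2\theta(X)[H,H]\ge\tfrac12a\sigma^{p-2}\|PH\|^2+\big(\tfrac L4-a'\sigma^{p-2}\big)\|H-PH\|^2.$$
For $\|Z\|\ge R_1$, the Hessian of $\omega(\|Z\|)$ is bounded below by a fixed positive multiple of the identity, while the possibly negative terms are $O(\sigma^{p-2})$. Everywhere, $\|D^2\theta\|\le L/2+O(\sigma^{p-2})$.

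So for large $\sigma$, the function $\theta$ is strongly convex with $L$-Lipschitz gradient. Since $G(Z)\ge\omega(\|Z\|)$, the additive constant can be chosen so that $\theta\ge0$. All these choices are independent of the realization of $F$.

*Residual.* Suppose $R(X)\le1$, and take $X^+\in\mathcal T(X)$ with $\|X^+-X\|=\mu R(X)$. By Lemma 2.4 (i), $\|\nabla\theta(X)\|\le1+K_1/\mu$. As $\|\nabla\tilde g\|\le1$ for large $\sigma$, (4.15) gives $\|Z\|<R_1$.

Thus $X$ and $X^+$ lie within $R_1+\mu$ of $\sigma J$. On this ball $g$ is smooth and $\nabla g$ is $(1/\mu)$-Lipschitz for large $\sigma$. The optimality of $X^+$ gives $\nabla\theta(X)+\nabla g(X^+)=(X-X^+)/\mu$. Hence
$$\|\nabla G(Z)\|=\|\nabla\theta(X)+\nabla g(X)\|\le2R(X).$$
Together with (4.14), this yields

$$R(X)\ge\tfrac\eta2\min\{1,\|\nabla F(P(X-\sigma J))\|\}, \tag{4.16}$$

which also holds trivially if $R(X)>1$.

One call to the oracle of $F$ simulates one call to the oracle of $\theta$. So the points $P(x^k-\sigma J)$ are the iterates of a method for $F$. By (4.16) and Theorem 4.1 (ii), almost surely the rate $O(r_k)$ prevents their convergence. □

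### 4.4 Exact thresholds

**Theorem 4.5 (Dichotomy)** *Let $\{r_k\}$ be any positive sequence.*

*(i) In Setting S with $3\le m\le n$, it is compatible with convergence if and only if*
$$\liminf_{k\to\infty}k^{4/((m-1)(m+2))}\,r_k>0.$$

*(ii) In Setting G$_s$ with $g=0$ and $d\ge2s+1$, it is compatible with convergence if and only if*
$$\liminf_{k\to\infty}k^{s/(d-1)}\,r_k>0.$$

*(iii) The rate $k^{-1/2}$ is compatible with convergence in Setting S if and only if $m\le2$. In Setting G$_s$ with $g=0$, it is compatible if and only if $d\le2s+1$.*

**Proof** In Setting S we have $s/(d-1)=4/((m-1)(m+2))$, and $m\ge3$ gives $d\ge6$. So in both (i) and (ii), Theorem 3.4 gives the rate $O(k^{-s/(d-1)})$. This is $O(r_k)$ when the lower limit is positive.

If the lower limit is zero, use Theorem 4.4 for (i). For (ii), use Theorem 4.1 with $\theta$ a fixed small multiple of $F$ and $x^0=0$; one cube $B_0$ serves all realizations. By Fubini's theorem, each method fails almost surely on some fixed realization.

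Statement (iii) follows from the same theorems, according as $d\le2s+1$ or $d>2s+1$. □

The random instances do not depend on the method. Hence, for any countable family of methods, one fixed instance defeats all of them. We finish by applying this to the iteration of [17].

**Corollary 4.6** *Let $3\le m\le n$, and fix $p,\lambda,L,\mu$. Consider the FPe iteration*
$$Y^k=X^k+\beta_k(X^k-X^{k-1}),\qquad X^{k+1}=TY^k,$$
*with a given starting point and given coefficients $\beta_k\ge0$ whose supremum is strictly below the bound in [17, (3.7)]. There is a strongly convex $C^2$ loss $\theta$ with $L$-Lipschitz gradient for which $\{X^k\}$ does not converge.*

**Proof** Under this condition, the descent inequality [17, Lemma 3.1] gives $\sum_k\|X^{k+1}-X^k\|^2<\infty$. Since $R(Y^k)\le\|X^{k+1}-Y^k\|/\mu$, we get $\min_{i\le k}R(Y^i)=O(k^{-1/2})$. By Theorem 4.4 with $s=2$ and $r_k=k^{-1/2}$, the sequence $\{Y^k\}$ fails to converge for almost every realization of $\theta$. As $Y^k-X^k\to0$, so does $\{X^k\}$. □

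## 5 Conclusion

Without an assumption such as the KŁ property, guaranteed whole sequence convergence has an exact cost in oracle calls. For problem (1.1) with $3\le m\le n$, the best possible residual rate is $k^{-4/((m-1)(m+2))}$. For smooth problems in Setting G$_s$ with $d\ge2s+1$, it is $k^{-s/(d-1)}$. Thus the need for an extra assumption in convergence theorems for fast nonconvex algorithms cannot be removed by changing the algorithm.

Algorithm 1 serves to show that these bounds are attained. Its constants grow at least exponentially with $d$, and it is not proposed for practical use. For $m\le2$ and for $d\le2s$, we have shown that the rate $O(k^{-1/2})$ is compatible with convergence, but we have not determined the best such rate.
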